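# The (1+1) EA Cannot Always Afford to Ignore Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Antipov and Doerr proved that the $(1+1)$ evolutionary algorithm tolerates far more prior noise on LeadingOnes when it never re-evaluates its parent. They attributed this to mutation having a larger variance than the noise, and they expected the effect to extend to other operators and benchmarks.

We prove three limits of this robustness. First, with one-bit mutation and bitwise noise of rate $q/n$, where $0<q=O(1)$, the expected runtime on LeadingOnes is $\Theta(n^{2+q})$. Second, let the mutation rate be $\chi/n$ for a constant $\chi$, and let the noise strength be drawn in each evaluation from a fixed distribution with tail $\Pr[Q\ge r]=r^{-(\gamma+o(1))r}$. Then the expected runtime on LeadingOnes is $\Theta(n^2)$ if $\chi\gamma>1$ and $\exp(n^{1-\chi\gamma\pm o(1)})$ if $\chi\gamma<1$, whatever the variance of the noise is. Third, on OneMax we give a noise of vanishing variance under which the algorithm needs at least $\exp(n/\ln^2 n)$ iterations with probability $1-o(1)$, while its expected runtime with re-evaluations is polynomial.

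## 1 Introduction

An elitist search heuristic with a noisy objective function can treat the fitness of its current solution in two ways. It can measure it anew before every comparison, or it can trust the first measurement. Most runtime analyses study the first option. With it, the $(1+1)$ evolutionary algorithm (EA) is rather fragile. In the standard prior noise models, a polynomial expected runtime requires a noise probability of $O(\log(n)/n)$ on OneMax [Dro04, GK16, DNDD+18] and of $O(\log(n)/n^2)$ on LeadingOnes [QBJT19, BQT18, Sud21].

Less is known about the second option. Arnold and Beyer [AB02] studied how the parent of an evolution strategy becomes overvalued. For an ant colony optimizer under posterior noise, trusting old values can lead to exponential runtimes [ST12], and re-evaluations remove this problem [DHK12]. Under prior noise, however, the known comparisons favor trusting old values. Qian, Yu, and Zhou [QYZ18] showed that the $(1+1)$ EA then solves OneMax in polynomial expected time under one-bit noise with probability up to $1-1/\mathrm{poly}(n)$. A related effect appears in multi-objective optimization [DDHW23].

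The work closest to ours is by Antipov and Doerr [AD25]. They proved an $O(n^2)$ expected runtime on LeadingOnes without re-evaluations in two settings. One is one-bit mutation under one-bit noise with any constant probability below one. The other is standard bit mutation under bitwise noise of rate $q/n$, for $q$ up to a constant which is about $0.39$ for the best mutation rate. They also made three informal suggestions:

- their arguments should apply to one-bit mutation under bitwise noise as well;
- the reason for the robustness is that mutation has a larger variance than the noise;
- similar results should hold for other classic benchmarks.

*Our contribution:* We prove lower bounds that limit each of these extensions. We use bitwise noise that occurs with probability $p$ and then has rate $Q/n$, where the strength $Q$ may be random. The bitwise noise of [AD25] is the case $p=1$ and $Q=q$.

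For one-bit mutation and a deterministic strength $0<q=O(1)$, the expected runtime on LeadingOnes is $\Theta(n^{2+q})$ for every $p>0$ (Theorem 3). Hence the quadratic bound does not extend to this combination for any constant $q>0$.

For standard bit mutation with rate $\chi/n$ and constant $\chi$, we find a sharp threshold in the tail of the strength (Theorem 8). Let $Q$ have a fixed distribution with $\Pr[Q\ge r]=r^{-(\gamma+o(1))r}$, and let $p\ge2^{-n}$. The expected runtime on LeadingOnes is $\Theta(n^2)$ if $\chi\gamma>1$ and $\exp(n^{1-\chi\gamma\pm o(1)})$ if $\chi\gamma<1$. The first case contains noise of arbitrarily large constant variance, and the second contains noise of vanishing variance. Both theorems allow $p=n^{-2}$, for which re-evaluations guarantee an expected runtime of $O(n^2)$.

These two results concern expectations, as do those of [AD25], and the large expectations can stem from rare runs. Our third result concerns almost all runs (Theorem 10). On OneMax with standard bit mutation, let $p=\ln(n)/n$ and let $Q$ be exponentially distributed with mean $\lceil\ln n/\ln\ln n\rceil^2$. Without re-evaluations, the runtime is at least $\exp(n/\ln^2n)$ with probability $1-o(1)$. With re-evaluations, its expectation is polynomial. We are not aware of an earlier super-polynomial advantage of re-evaluations under prior noise on either benchmark.

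All three lower bounds have the same cause. While the algorithm waits for mutation to repair an overvalued parent, it keeps drawing noisy values. These can overvalue the next parent even more, which prolongs the wait again. We measure how these delays compound.

## 2 Preliminaries

We write $[a..b]$ for the set of integers between $a$ and $b$, $x[i]$ for the $i$-th bit of $x\in\{0,1\}^n$, and $|x|$ for the number of one-bits of $x$. We use $0^0=1$ and assume throughout that $n$ is sufficiently large.

### 2.1 Benchmarks and Prior Noise

OneMax maps $x$ to $|x|$. LeadingOnes maps $x$ to the largest $k$ with $x[1]=\dots=x[k]=1$. Both have the unique maximum $1^n$, of value $n$.

**$(p,Q)$-noise.** Let $p\in(0,1]$, and let $Q$ be a non-negative random variable with $\Pr[Q>0]>0$. In each evaluation, independently, a *burst* occurs with probability $p$. In a burst we draw a fresh copy of $Q$ and put $\sigma=\min\{Q/n,1/2\}$. Otherwise we put $\sigma=0$. The function is then applied to a copy of its argument in which each bit has been flipped independently with probability $\sigma$. We call the result the *noisy value* of the argument.

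For deterministic $Q$ this is the model of [QBJT19]. We denote by $\sigma^*\le1/2$ the essential supremum of $\sigma$. The number of flipped bits has variance at most $p(E[Q]+E[Q^2])$.

**Tame noise.** We call the noise *tame* if $Q=qQ_0$, where $0<q=q(n)=O(1)$, the distribution of $Q_0$ does not depend on $n$, and all moments of $Q_0$ are finite. For tame noise and each constant $j\ge1$ we have
$$
E[\sigma^j]=O\big(p(q/n)^j\big),\qquad E[\sigma^j(1-\sigma)^n]=\Omega\big(p(q/n)^j\big),\qquad E[(1-\sigma)^n]=\Omega(1). \tag{1}
$$
For the two lower bounds, restrict $Q_0$ to a fixed compact subinterval of $(0,\infty)$ that has positive probability.

### 2.2 The (1+1) EA

At the start of iteration $t=0,1,\dots$ the algorithm is in a *state* $(x_t,k_t)$, consisting of the parent and its stored value. The string $x_0$ is uniformly random, and $k_0$ is a noisy value of it. In iteration $t$ the algorithm mutates $x_t$ into $y_t$ and obtains one noisy value $\ell$ of $y_t$. If $\ell\ge k_t$, the offspring is *accepted* and the next state is $(y_t,\ell)$. Otherwise the state is unchanged.

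As in [AD25], the *runtime* $T$ is the first $t$ with $(x_t,k_t)=(1^n,n)$. The noise can make any offspring look like $1^n$, so this state is reachable from every state, and $E[T]$ is finite.

**One-bit mutation** flips one uniformly chosen bit. **Standard bit mutation** flips each bit independently with probability $\chi/n$, where $\chi>0$ is a constant. For one-bit mutation we put $\chi=1$. For both operators, the number $Z$ of flipped bits satisfies
$$\Pr[Z\ge d]\le\chi^d/d!\qquad\text{and}\qquad\kappa:=\Pr[Z=1]=\Omega(1).$$
Standard bit mutation returns a copy of the parent with probability $\mu:=(1-\chi/n)^n=\Omega(1)$.

The algorithm *with re-evaluations* replaces the stored value by a fresh noisy value of the parent before each comparison. Unless we say otherwise, we mean the algorithm without re-evaluations.

### 2.3 Auxiliary Tools

Besides Chernoff bounds, we use two classical inequalities. By Hoeffding's inequality, a sum of $n$ independent $[0,1]$-valued variables exceeds its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/n)$. By the Berry–Esseen theorem, if independent summands deviate from their means by at most one and their sum has variance $s^2$, then the distribution function of the standardized sum is within $1/s$ of the standard normal distribution function $\Phi$.

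The first lemma provides the baseline for our comparisons. Its proof waits for a noise-free period, an argument from [DNDD+18, Sud21].

**Lemma 1.** *Consider the $(1+1)$ EA with re-evaluations under $(p,Q)$-noise with arbitrary $Q$.*

1. *On LeadingOnes, with either mutation operator and $p=O(n^{-2})$, the expected runtime is $O(n^2)$.*
2. *On OneMax, with standard bit mutation and $p=O(\log(n)/n)$, the expected runtime is polynomial.*

*Proof.* (1) Without bursts, each iteration improves a non-optimal parent with probability at least $\kappa/n$. So from any start, $M=\lceil2n^2/\kappa\rceil$ burst-free iterations end the run with probability at least $1/2$. A block of $M$ iterations is burst-free with probability $(1-p)^{2M}=\Omega(1)$.

(2) Let $d_t=n-|x_t|$. A burst-free iteration never increases $d_t$, and it decreases $d_t$ with probability at least $\kappa d_t/n$. Any other iteration increases $d_t$ by at most $Z$, which is independent of the bursts. Hence
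$$E[d_{t+1}]\le\Big(1-\frac{\kappa}{2n}\Big)E[d_t]+2p\chi.$$
So there is a positive integer $D=O(\log n)$ such that, from any start, after $O(n\log n)$ iterations we have $d_t\le D$ with probability at least $1/2$.

The next $D$ blocks of $\lceil n/D\rceil$ iterations are all burst-free with probability at least $(1-p)^{4n}=n^{-O(1)}$. Given this, for $i\in[1..D]$ a block that starts with at most $i$ zero-bits ends with at most $i-1$ with probability at least $1-e^{-\kappa i/D}\ge\kappa i/(2D)$. The product of these bounds is at least $(\kappa/(2e))^D=n^{-O(1)}$. Repeating this attempt proves the claim. ∎

The second lemma adapts the classic observation that the unexplored bits stay uniform on LeadingOnes [DJW02]. We call the set of positions flipped by one application of mutation or noise a *mask*.

**Lemma 2.** *On LeadingOnes, let $\mathcal F_t$ consist of all masks used before iteration $t$ and the first $\min\{k_t+1,n\}$ bits of $x_0$. Then $\mathcal F_t$ determines all previous noisy values, the first $\min\{k_t+1,n\}$ bits of $x_t$, and whether $t<T$. Given $\mathcal F_t$, the bits of $x_t$ in positions $[k_t+2..n]$ are independent and uniform.*

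*Proof.* Fix the masks. Each string evaluated so far is the XOR of $x_0$ and some masks, which are selected by the earlier acceptance decisions. Its value was at most $k_t$, so this value does not depend on positions beyond $k_t+1$. By induction over the evaluations, changing $x_0$ in these positions changes no value and no decision. Hence these bits are uniform in $x_0$, and therefore in $x_t$. Finally, $k_t<n$ implies $t<T$, and for $k_t=n$ all of $x_0$ is known. ∎

The masks of iteration $t$ are independent of the past. Conditioning on them and applying them therefore leaves these bits uniform.

## 3 Runtime Analysis

### 3.1 Bitwise Noise and One-bit Mutation

We begin with the combination suggested in Section 3.3 of [AD25]. The case $p=1$ of the following theorem is exactly that setting.

**Theorem 3.** *Consider the $(1+1)$ EA with one-bit mutation on LeadingOnes under $(p,q)$-noise, where $p\in(0,1]$ and the number $q\in(0,n/2]$ may depend on $n$. If $q=O(1)$, then*
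$$E[T]=\Theta(n^{2+q}).$$
*If $q=\omega(1)$, then $E[T]$ is super-polynomial.*

We prepare the proof with four lemmas. They hold for both mutation operators and are used again in Section 3.2.

Let $z_k(y)$ be the number of zero-bits among the first $k$ bits of $y$. The *defect* of a state $(x,k)$ is $z_k(x)$. In the terms of [AD25], where states are classified in the same way, it is the number of zero-bits in the active prefix. For $0\le j\le k\le n$ let
$$a(j,k)=E\big[\sigma^j(1-\sigma)^{k-j}\big].$$
If $z_k(y)=j$, then the noisy value of $y$ is at least $k$ with probability $a(j,k)$. For $k<n$ it equals $k$ with probability
$$
\begin{cases}
a(j,k+1)\ge(1-\sigma^*)\,a(j,k), & \text{if } y[k+1]=0,\\
a(j+1,k+1)\le\sigma^*\,a(j,k), & \text{if } y[k+1]=1.
\end{cases} \tag{2}
$$

By symmetry, the probability that an iteration accepts its offspring depends only on the defect $j$ and the stored value $k$. We denote it by $A(j,k)$. Each accepted evaluation, including the initial one, starts a *stay*. The stay consists of the following iterations up to and including the next accepting one, and it has expected length $1/A(j,k)$. Our central quantity is
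$$\rho(j,k)=\frac{a(j,k)}{A(j,k)}.$$
It is the probability of an overvaluation multiplied by the expected length of the stay that it causes.

Let $w_j$ be the expected number of iterations $t<T$ that start with defect $j$, and let $W_j=1+\sum_{i\le j}w_i$. We first show that bounded defects are cheap.

**Lemma 4.** *For tame noise and every constant $j$ we have $W_j=O(n^2)$.*

*Proof.* Consider an iteration $t<T$ with defect $0$, so that $k_t<n$. Suppose that $x_t\ne1^n$. With probability $\kappa a(0,n)/n=\Omega(1/n)$, mutation flips only the first zero-bit and the noise flips nothing. This increases the stored value, which can happen at most $n$ times. So the expected number of such iterations is $O(n^2)$.

Suppose that $x_t=1^n$. Flipping only the last bit, with no bit flipped by the noise, leads to acceptance. Hence the stay has expected length $O(n)$. Each evaluation of $1^n$ ends the run with probability $a(0,n)=\Omega(1)$, so the expected number of such stays is $O(1)$. Together this gives $W_0=O(n^2)$.

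Now let $j\ge1$. The defect drops from $j$ to $j-1$ if mutation flips only the first zero-bit and the noise flips exactly the next $j-1$ zero-bits. This has probability $\kappa a(j-1,n)/n$. As in Lemma 3 of [AD25], an evaluation can produce a defect of at least $j$ only if the noise flips the first $j$ zero-bits of its argument. This has probability at most $E[\sigma^j]$.

Each drop from $j$ to $j-1$ is preceded by its own entry into the states of defect at least $j$. Such an entry happens at initialization or from a defect below $j$. Therefore
$$w_j\cdot\frac{\kappa\,a(j-1,n)}{n}\le E[\sigma^j]\,W_{j-1}.$$
By (1) this gives $w_j=O(W_{j-1})$, and the claim follows by induction. ∎

The next two lemmas show that each further defect $j$ multiplies the expected time by roughly $1+\rho(j,k)$.

**Lemma 5.** *Let the noise be tame, let $C=2e^{2\chi}$, and let $J\ge1$ be a constant integer. Suppose that $1/C\ge\eta_J\ge\dots\ge\eta_n>0$ and that $(1+2\sigma^*)\rho(j,k)\le\eta_j$ for all $J\le j\le k\le n$. Then*
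$$E[T]=O(n^2)\cdot\exp\Big(\sum_{j=J}^n(\eta_j+C\eta_j^2)\Big).$$

*Proof.* Fix $j\ge J$. We charge each stay with defect $j$ to the evaluation that starts it.

Consider an iteration $t<T$ with stored value $k$ and offspring $y$. The set $I=\{\ell\in[k..n]:z_\ell(y)=j\}$ is an interval, and it is empty if $z_k(y)>j$. Given $y$, the expected charge is
$$\sum_{\ell\in I}\frac{\Pr[y\text{ gets the noisy value }\ell]}{A(j,\ell)}.$$
The largest $\ell\in I$ contributes at most $\rho(j,\ell)$. Every other $\ell\in I$ has $y[\ell+1]=1$ and contributes at most $\sigma^*\rho(j,\ell)$ by (2).

These positions $\ell+1$ form a run of one-bits. If $z_k(y)=j$, the run starts at position $k+1$. If $z_k(y)<j$, it starts directly after the $j$-th zero-bit, whose position is at least $k+1$. By Lemma 2, given $\mathcal F_t$ and the mutation mask, the run has expected length at most $2$ in both cases.

Hence the expected charge is at most $\eta_j$, and it is zero if $z_k(y)>j$. The same bound holds for the initial evaluation, with $k=0$. If the parent has defect $j+d$, then $z_k(y)\le j$ requires $Z\ge d$. Summing over all evaluations, we obtain
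$$
w_j\le\eta_j\Big(W_{j-1}+\sum_{d=0}^{n-j}\frac{\chi^d}{d!}\,w_{j+d}\Big). \tag{3}
$$

To solve (3), define $S_{J-1}=1$ and, for $j\ge J$,
$$u_j=\eta_j(1+C\eta_j)S_{j-1},\qquad S_j=S_{j-1}+u_j.$$
Since $C\ge2$ and $C\eta_j\le1$, we have $u_j\le2\eta_jS_{j-1}\le S_{j-1}$. It follows that $u_{j+d}\le2^{d+1}\eta_jS_{j-1}$, and so
$$\sum_{d=0}^{n-j}\frac{\chi^d}{d!}\,u_{j+d}\le C\eta_jS_{j-1}.$$

Let $M$ be the maximum of $w_j/u_j$ over $j\in[J..n]$, and let $j$ attain it. Using $W_{j-1}\le W_{J-1}+M(S_{j-1}-1)$ in (3), we get
$$Mu_j\le\eta_j\big(W_{J-1}-M+M(1+C\eta_j)S_{j-1}\big)=\eta_j(W_{J-1}-M)+Mu_j.$$
Thus $M\le W_{J-1}$ and $E[T]\le W_n\le W_{J-1}S_n$. The claim follows from Lemma 4 and $S_n=\prod_{j=J}^n(1+\eta_j+C\eta_j^2)$. ∎

For the lower bound we count only states in which the defect has room to grow. Let $m=\lfloor n/8\rfloor$. We call a state with defect $j<m$ *open* if its parent has at least $2m-j$ zero-bits in total. Let $V_j$ be the expected number of iterations $t<T$ that start in an open state of defect at most $j$. Clearly $E[T]\ge V_j$.

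**Lemma 6.** *Under any $(p,Q)$-noise we have $V_0\ge1/2-o(1)$, and for all $j\in[1..m-1]$,*
$$V_j\ge\Big(1+\kappa(1-\sigma^*)\min_{k\in[j..n]}\rho(j,k)\Big)V_{j-1}.$$

*Proof.* We have $k_0=0$ with probability $1/2$, and $x_0$ has at least $n/4$ zero-bits with probability $1-o(1)$. This proves the bound on $V_0$.

Consider an iteration $t<T$ in an open state $(x,k)$ of defect $i<j$, and suppose that mutation flips exactly one bit. The offspring $y$ satisfies $z_k(y)\le i+1\le j$, and it has at least $2m-i-1\ge2m-j>j$ zero-bits. So its $(j+1)$-th zero-bit exists and lies at a position $\ell+1$ with $\ell\ge k$.

By (2), $y$ gets the noisy value $\ell$ with probability at least $(1-\sigma^*)a(j,\ell)$. In this case it is accepted, and the new state $(y,\ell)$ is open and has defect $j$. The stay in this state has expected length $1/A(j,\ell)$, and all its iterations precede $T$.

Different iterations start different stays. Summing over the iterations counted by $V_{j-1}$ gives the claimed bound on $V_j-V_{j-1}$. ∎

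**Lemma 7.** *For tame noise we have $V_2=\Omega(n^2)$.*

*Proof.* Let $B_t=1$ if $k_t<n$ and $x_t[k_t+1]=1$, and let $B_t=0$ otherwise. We bound the drift of $Y_t=k_t+2B_t$ given $\mathcal F_t$. If $k_t=n$, the drift is zero, so let $k=k_t<n$.

Let $U$ be the event $k_{t+1}>k$. It is determined by $\mathcal F_t$ and the two masks of iteration $t$. Fix masks for which $U$ holds. By Lemma 2, the first zero-bit of the noisy offspring is at position $k+1+i\le n$ with probability $2^{-i}$ for $i\ge1$, and $k_{t+1}-k$ has mean at most $2$. Moreover, $B_{t+1}=1$ requires that the position of this zero-bit lies in the noise mask. Each position does so with probability $E[\sigma]$, so averaging over the masks gives $\Pr[U\text{ and }B_{t+1}=1]\le E[\sigma]$. Hence
$$E[(Y_{t+1}-k)\mathbf 1_U]\le2\Pr[U]+2E[\sigma].$$
Outside $U$ we have $Y_{t+1}-k\le2$.

If $B_t=1$, the drift is therefore at most $2E[\sigma]$. If $B_t=0$, then $Y_t$ changes only if mutation or noise flips position $k+1$. This event contains $U$ and has probability at most $\chi/n+E[\sigma]$. In both cases the drift is at most $2\chi/n+4E[\sigma]=O(1/n)$.

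Since $E[Y_0]\le3$, there is a constant $\varepsilon>0$ such that $E[k_t]\le n/8$ for all $t\le\varepsilon n^2$. For each such $t$ we have $k_t\le n/4$ with probability at least $1/2$. In this case $t<T$, and by Lemma 2 the parent has at least $n/4$ zero-bits with probability $1-o(1)$. The probability that any evaluation so far has produced a defect of at least $3$ is at most $(t+1)E[\sigma^3]=o(1)$. So each $t\le\varepsilon n^2$ contributes at least $1/2-o(1)$ to $V_2$. ∎

For one-bit mutation it now suffices to compute $\rho$.

*Proof of Theorem 3.* Let $s=\sigma^*=q/n$. For $j\ge1$ we have $a(j,k)=ps^j(1-s)^{k-j}$. Mutation flips a zero-bit among the first $k$ positions, a later bit, or a one-bit among the first $k$ positions. For $j\ge2$ these three cases give
$$\frac1{\rho(j,k)}=\frac jn\cdot\frac{1-s}{s}+\frac{n-k}{n}+\frac{k-j}{n}\cdot\frac{s}{1-s}.$$
Note that $p$ has cancelled. The last two terms sum to at most one, so
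$$\frac q{j+q}\le\rho(j,k)\le\frac q{(1-s)j}.$$

Let $q=O(1)$. We apply Lemma 5 with a large constant $J$ and
$$\eta_j=\frac{1+2s}{1-s}\cdot\frac qj=\big(1+O(1/n)\big)\frac qj.$$
Then $\sum_j\eta_j\le q\ln n+O(1)$ and $\sum_j\eta_j^2=O(1)$, so $E[T]=O(n^{2+q})$. Lemma 6 with $\kappa=1$ gives
$$
E[T]\ge V_2\prod_{j=3}^{m-1}\Big(1+\frac{(1-s)q}{j+q}\Big). \tag{4}
$$
The logarithm of the $j$-th factor is $q/j-O(1/j^2)$, so the product is $\Omega(n^q)$. With Lemma 7 we obtain $E[T]=\Omega(n^{2+q})$.

Let $q=\omega(1)$, and let $q'>0$ be any constant. Inequality (4) still holds, and we have $V_2\ge V_0=\Omega(1)$. The $j$-th factor is at least $1+q'/(2(j+q'))$, so $E[T]=\Omega(n^{q'/2})$. ∎

### 3.2 Fluctuating Noise and Standard Bit Mutation

Standard bit mutation can repair many bits at once. We now determine how strongly the noise strength may fluctuate before this ability no longer suffices.

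**Theorem 8.** *Consider the $(1+1)$ EA with standard bit mutation with rate $\chi/n$ on LeadingOnes under $(p,Q)$-noise with $p\in[2^{-n},1]$. Assume that the distribution of $Q$ does not depend on $n$ and that, for some $\gamma\in[0,\infty)$,*
$$
\lim_{r\to\infty}\frac{-\ln\Pr[Q\ge r]}{r\ln r}=\gamma. \tag{5}
$$

1. *If $\chi\gamma>1$, then $E[T]=\Theta(n^2)$.*
2. *If $\chi\gamma<1$, then $E[T]=\exp\big(n^{1-\chi\gamma\pm o(1)}\big)$.*

Two examples illustrate condition (5). Suppose that a Poisson number of disturbances, with constant mean $\lambda>0$, act on an evaluation, and that each adds $q/n$ to the noise rate for a constant $q>0$. Then $\gamma=1/q$. The expected runtime is quadratic if $q<\chi$, however large $\lambda$ is. It is $\exp(n^{1-\chi/q\pm o(1)})$ if $q>\chi$, however small $\lambda$ is. An exponentially distributed strength has $\gamma=0$, so it gives an expected runtime of $\exp(n^{1\pm o(1)})$ for every constant mean and every constant $\chi$.

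The proof rests on the following estimate of $\rho$, which we obtain by Laplace's method.

**Lemma 9.** *Under the assumptions of Theorem 8, the following holds for every constant $\varepsilon>0$.*

1. *If $\gamma>0$, there is a constant $J$ such that $\rho(j,k)\le j^{-\chi\gamma+\varepsilon}$ for all $J\le j\le k\le n$.*
2. *We have $\rho(j,k)\ge j^{-\chi\gamma-\varepsilon}$ for all $n/16\le j\le k\le n$.*

*Proof.* Let $R=n\sigma$. Given $R$, mutation and noise together change each bit independently with probability $R'/n$, where
$$R'=R+\chi(1-2R/n)\in[R,R+\chi].$$
With $\varphi(r)=r^j(1-r/n)^{k-j}$ we therefore have
$$\rho(j,k)=\frac{E[\varphi(R)]}{E[\varphi(R')]}.$$
For $r\in[0,n/2]$ we have $r^je^{-2r}\le\varphi(r)\le r^j$.

Put $\tau=j/\ln j$ and $\psi(v)=\ln v-\gamma v$. The function $\psi$ strictly increases while $\gamma v<1$ and strictly decreases afterwards. All asymptotics below are for $j\to\infty$, uniformly in the admissible $k$ and $n$. By (5), each constant $v>0$ satisfies
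$$
\Pr[Q\ge v\tau]=e^{-(\gamma v+o(1))j}. \tag{6}
$$

(1) Burst-free evaluations contribute only to the denominator of $\rho$, so we may assume $p=1$. Let $v_0=1/\gamma$. By (6), the event $v_0\tau\le Q<2v_0\tau$ has probability $e^{-(1+o(1))j}$. Since $\tau=o(j)$, this gives
$$E[\varphi(R)]\ge\tau^je^{(\psi(v_0)-o(1))j}.$$

Fix $v>v_0$, and choose $\gamma'\in(1/v,\gamma)$ with $\ln v-\gamma'v<\psi(v_0)$. For large $j$ and all $r\ge v\tau$, condition (5) gives $\Pr[Q\ge r]\le j^{-\gamma'r}$. We also have $(v\tau+i+1)^j\le(v\tau)^jj^{(i+1)/v}$. Hence
$$
E[\varphi(R)\mathbf 1_{R\ge v\tau}]\le\sum_{i\ge0}(v\tau+i+1)^j\,j^{-\gamma'(v\tau+i)}\le\tau^je^{(\ln v-\gamma'v)j}\cdot O(j^{1/v})=o(E[\varphi(R)]).
$$
So at least half of $E[\varphi(R)]$ comes from the event $0<R<v\tau$. On this event,
$$\frac{R'}R\ge1+\frac{\chi(1-2v/\ln j)}{v\tau}\qquad\text{and}\qquad1-\frac{R'}n\ge\Big(1-\frac\chi n\Big)\Big(1-\frac Rn\Big),$$
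and thus $\varphi(R')\ge\mu j^{\chi/v-o(1)}\varphi(R)$. We conclude that $\rho(j,k)\le j^{-\chi/v+o(1)}$. Choosing $v$ close to $1/\gamma$ proves the claim.

(2) Choose constants $0<v<v'$ with $\gamma v'<1$ and $\chi/v<\chi\gamma+\varepsilon$. On the event $R\ge v\tau$ we have
$$\varphi(R')\le\Big(1+\frac\chi{v\tau}\Big)^j\varphi(R)\le j^{\chi/v}\varphi(R).$$
It suffices to show that
$$
E[\varphi(R')\mathbf 1_{R<v\tau}]\le E[\varphi(R)], \tag{7}
$$
because then $1/\rho(j,k)\le j^{\chi/v}+1\le j^{\chi\gamma+\varepsilon}$.

The log-concave function $r^je^{-2r}$ takes its minimum over $[v'\tau,n/2]$ at an endpoint. At $v'\tau$ its value is $(v'\tau)^je^{-o(j)}$. At $n/2$ its value is at least $(e^{-16}n/2)^j\ge(v'\tau)^j$, since $n\le16j$. With (6) we obtain
$$
E[\varphi(R)]\ge p\,\tau^je^{(\psi(v')-o(1))j}. \tag{8}
$$

Choose a constant integer $N$ such that $\delta=v/N$ satisfies $\psi(v)+\gamma\delta<\psi(v')$. We treat the burst-free case separately and split $[0,v\tau)$ into $N$ equal intervals. By (6) and the monotonicity of $\psi$,
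$$
E[\varphi(R')\mathbf 1_{R<v\tau}]\le\chi^j+p\sum_{i=1}^N(i\delta\tau+\chi)^j\Pr[Q\ge(i-1)\delta\tau]\le\chi^j+p\,\tau^je^{(\psi(v)+\gamma\delta+o(1))j}.
$$
The second term is negligible against (8) by the choice of $\delta$. So is the first, since $\chi^j\le p(2^{16}\chi)^j$ and $\tau\to\infty$. This proves (7). ∎

*Proof of Theorem 8.* Let first $\gamma>0$. Then all moments of $Q$ are finite, so the noise is tame. For any constant $\varepsilon\in(0,\chi\gamma)$, Lemma 9 allows us to apply Lemma 5 with $\eta_j=2j^{-\chi\gamma+\varepsilon}$ and a large constant $J$. This gives
$$E[T]=O(n^2)\cdot\exp\Big(4\sum_{j=J}^nj^{-\chi\gamma+\varepsilon}\Big).$$
If $\chi\gamma>1$, the sum is bounded for small $\varepsilon$, and Lemma 7 supplies the matching lower bound. If $\chi\gamma<1$, the sum is $O(n^{1-\chi\gamma+\varepsilon})$.

For $\gamma=0$ we use that every iteration ends the run with probability at least $(\chi/n)^n2^{-n}$. So $E[T]\le\exp(n^{1+o(1)})$.

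It remains to prove the lower bound for $\chi\gamma<1$. Lemmas 6 and 9 give
$$E[T]\ge V_0\prod_{j=\lceil n/16\rceil}^{m-1}\Big(1+\frac\kappa2\,n^{-\chi\gamma-\varepsilon}\Big)=\exp\big(\Omega(n^{1-\chi\gamma-\varepsilon})\big)$$
for every constant $\varepsilon\in(0,1-\chi\gamma)$. ∎

### 3.3 Fluctuating Noise on OneMax

On OneMax a burst can overvalue a string without hitting any prescribed positions. We show that the overvaluation can then grow out of control in almost every run.

**Theorem 10.** *For every constant $\chi>0$ there is a constant $L_0$ such that the following holds. Consider the $(1+1)$ EA with standard bit mutation with rate $\chi/n$ on OneMax under $(p,Q)$-noise, where $Q$ is exponentially distributed with mean $L^2$. Assume that*

1. *$L\ge L_0$ is a constant integer and $p\ge n^{-1+\varepsilon}$ for a constant $\varepsilon>0$, or*
2. *$L=\lceil\ln n/\ln\ln n\rceil$ and $p\ge\ln(n)/n$.*

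*Then with probability $1-o(1)$ no parent in the first $\exp(n/(5L^2))$ iterations is optimal.*

In the first case the runtime is exponential, although the number of bits flipped by the noise has variance only $O(p)$. In the second case it is at least $\exp(n/\ln^2n)$. For $p=\ln(n)/n$ the variance is then $O(\log^5(n)/n)$, and by Lemma 1 the algorithm with re-evaluations has a polynomial expected runtime.

We call $k-|x|$ the *gap* of the state $(x,k)$, and we put $k^*=n/2+n/L$. Let $\alpha(x,k)$ be the probability that $x$ gets a noisy value of at least $k$, given that a burst occurs. We first show that $\alpha$ decays slowly in $k$.

**Lemma 11.** *There are absolute constants $c\in(0,1)$ and $L_1\ge2$ such that for all integers $L\in[L_1,\ln n]$, all $x$, and all integers $k\le k^*$ we have*
$$\alpha(x,k+L)\ge c\,\alpha(x,k).$$
*If moreover $g=k-|x|\ge1$, then $\alpha(x,k)\ge c^{\lceil g/L\rceil}$.*

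*Proof.* Let $r\in[L^2,2L^2]$. Take a string with at least $k$ one-bits and flip each bit independently with probability $r/n$. We claim that the result has at least $k+L$ one-bits with probability at least an absolute constant $c_0>0$.

Since $r/n\le1/2$, the resulting number of one-bits is stochastically increasing in the original number. So we may assume that the string has exactly $\max\{k,0\}$ one-bits. The net gain is a sum of independent variables. Its mean is at least $(r/n)(n-2k^*)\ge-4L$, and its variance is $r(1-r/n)\ge L^2/2$. By the Berry–Esseen theorem, it is at least $L$ with probability at least $1-\Phi(5\sqrt2)-\sqrt2/L$. This proves the claim for large $L_1$. We put $c=c_0/5$.

Let $R=\min\{Q,n/2\}$. A burst followed by independent bit flips of rate $L^2/n$ has the combined rate $R''/n$, where $R''=L^2+(1-2L^2/n)R$. The variables $R$ and $R''$ have the same atom at $n/2$. Since $R''\le R+L^2$, the density of $R''$ below $n/2$ is at most $e/(1-2L^2/n)\le3$ times that of $R$.

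So every outcome of this two-stage experiment has at least a third of its probability under a single burst. The first stage yields at least $k$ one-bits with probability $\alpha(x,k)$. Applying the claim to the second stage gives $\alpha(x,k+L)\ge c_0\alpha(x,k)/3\ge c\,\alpha(x,k)$.

For the second statement, note that $\Pr[L^2\le Q\le2L^2]=e^{-1}-e^{-2}>1/5$. The claim thus gives $\alpha(x,|x|+L)\ge c$. We then apply the first statement at the values $|x|+iL<k$ for $1\le i<\lceil g/L\rceil$. ∎

Let $g_0$ be the least integer with $g_0!\ge n^2$, so that $g_0=(2+o(1))\ln n/\ln\ln n$. Once the gap is at least $g_0$, the stored value grows faster than mutation can follow. We express this by an exponential moment, as is usual in negative drift arguments [Haj82].

**Lemma 12.** *There are constants $\theta>0$ and $L_0\ge L_1$, depending only on $\chi$, such that the following holds for all integers $L\in[L_0,\ln n]$ and all $p\ge1/n$. Consider an iteration in a state $(x,k)$ with $k\le k^*$ and gap $g\ge g_0$. Let $X$ be the increase of the stored value and $Z$ the number of mutated bits. Then*
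$$E\big[e^{\theta(2Z-X)}\mid\text{acceptance}\big]\le1.$$

*Proof.* By considering only copies of the parent, we see from Lemma 11 that the acceptance probability $A$ satisfies
$$A\ge p\mu\,\alpha(x,k)\ge\mu c^g/n.$$
Consider an offspring $y$ at Hamming distance $i$ from $x$. Applying the same noise mask to $x$ and $y$ shows $\alpha(y,k)\le\alpha(x,k-i)$. By Lemma 11, this is at most $c^{-i}\alpha(x,k)$. So the probability that a burst occurs and $y$ is accepted is at most $Ac^{-i}/\mu$.

Without a burst, $y$ can be accepted only if $i\ge g$. In this case $n\le\sqrt{i!}$, and hence $1\le A\sqrt{i!}\,c^{-i}/\mu$. Adding both cases and using $\Pr[Z=i]\le\chi^i/i!$, we obtain
$$
\Pr[Z=i\mid\text{acceptance}]\le\frac{2(\chi/c)^i}{\mu\sqrt{i!}}. \tag{9}
$$

From now on we condition on acceptance. By (9), $E[e^Z]\le K$ for a constant $K\ge1$ that depends only on $\chi$. Acceptance without a burst requires $Z\ge g_0$, which by (9) has probability $o(1)$. Given a burst, Lemma 11 applied to the offspring shows that $X\ge L$ with probability at least $c$. So $\Pr[X\ge L]\ge c/2$.

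Choose $\theta\in(0,1/4]$ with $K^{4\theta}(1-c/4)\le1$, and then $L_0\ge L_1$ with $e^{-2\theta L_0}\le1/2$. Since $X\ge0$, we have $E[e^{-2\theta X}]\le1-c/4$. Jensen's inequality gives $E[e^{4\theta Z}]\le K^{4\theta}$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 10.* We call a state *low* if $|x|\le n/2+n/(4L)$. The proof follows the run through three phases.

*A gap appears.* Let $t_1=\lfloor n/(16\chi L)\rfloor$. By Chernoff bounds, with probability $1-o(1)$ we have $|x_0|\le n/2+n/(8L)$ and the first $t_1$ mutations flip at most $n/(8L)$ bits in total. Then all states up to time $t_1$ are low.

In a low state with gap below $2g_0$, a copy of the parent with noisy value at least $|x|+2g_0$ is accepted. By Lemma 11, an iteration produces such a copy with probability at least
$$\beta=\mu p\,c^{\lceil2g_0/L\rceil}.$$
So the probability that all states up to time $t_1$ are low and have gap below $2g_0$ is at most $e^{-\beta t_1}$. In the first case of the theorem, $\beta t_1\ge n^{\varepsilon-o(1)}$. In the second case, $\lceil2g_0/L\rceil\le5$ and $\beta t_1=\Omega(\ln\ln n)$. Hence with probability $1-o(1)$ the algorithm reaches, through low states only, a low state $(x',k')$ with gap at least $2g_0$.

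*The gap grows.* From this state on, let $\bar X$ be the total increase of the stored value, and let $\bar Z$ be the total number of bits mutated in accepting iterations. Whenever $2\bar Z-\bar X\le g_0$, the current state $(x,k)$ satisfies
$$|x|\le|x'|+\bar Z\le|x'|+\frac{k-k'+g_0}2\le\frac{|x'|+k}2,$$
and therefore
$$
k-|x|\ge\frac{k-|x'|}2\ge g_0. \tag{10}
$$

We observe the process at accepting iterations and stop it as soon as $k>k^*$ or $2\bar Z-\bar X>g_0$. It stops almost surely. By (10) and Lemma 12, the stopped process $\exp(\theta(2\bar Z-\bar X))$ is a non-negative supermartingale that starts at $1$. So it stops with $2\bar Z-\bar X>g_0$ with probability at most $e^{-\theta g_0}=o(1)$.

Otherwise we reach a state $(x,k)$ with $k>k^*$ in which (10) holds. Its gap is at least $(k^*-|x'|)/2\ge3n/(8L)$. All parents in this phase have a positive gap, so none of them is optimal.

*The algorithm stalls.* In this state, given $\sigma$, mutation and noise together change each bit of $x$ independently with the same probability, which is at most $1/2$. The expected noisy value of the offspring is thus at most $\max\{|x|,n/2\}\le k-3n/(8L)$. By Hoeffding's inequality, the acceptance probability is at most
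$$\exp\Big(-\frac{9n}{32L^2}\Big)\le\exp\Big(-\frac n{4L^2}\Big).$$
By a union bound, with probability $1-o(1)$ none of the next $\exp(n/(5L^2))$ offspring is accepted. ∎

### 3.4 Discussion of the Theoretical Results

Our results do not conflict with the theorems of [AD25], but Theorem 3 corrects the remark there that the choice of the mutation operator matters little. Under bitwise noise of constant strength, one-bit mutation makes acceptance at defect $j$ only about $j/q$ times more likely than the noise alone does. The values $\rho(j,k)$ then form a harmonic series, whose divergence produces the factor $n^q$. In particular, with one-bit mutation the expected runtime is quadratic exactly for $q=O(1/\log n)$ and polynomial exactly for $q=O(1)$.

The bounds of Theorems 3 and 8 do not depend on $p$ within the stated ranges. Making bursts rarer makes a large overvaluation rarer, but it lengthens the following stay by about the same factor, because this stay is usually ended by another burst. With re-evaluations, in contrast, sufficiently rare bursts are harmless regardless of their strength (Lemma 1).

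For tame noise, the super-quadratic expectations on LeadingOnes are caused by rare runs. If $T>t$, then either one of the first $t+1$ evaluations produces a defect of at least $3$, or at least $t$ iterations have defect at most $2$. Hence
$$\Pr[T>t]\le(t+1)E[\sigma^3]+\frac{W_2}t=O\Big(\frac t{n^3}+\frac{n^2}t\Big),$$
and so $\Pr[T>t]=o(1)$ for every $t=\omega(n^2)$. Experiments can therefore easily miss these effects, and restarts protect against them. Theorem 10 is of a different kind, since there almost every run fails. We have not optimized its constants, and we make no claim about small problem sizes.

## 4 Conclusion

Under prior noise, neither re-evaluating nor ignoring the noise is always the better choice for the $(1+1)$ EA, even on OneMax and LeadingOnes. Earlier work showed that re-evaluations fail under frequent small errors. We have shown that ignoring the noise can fail under rare large ones. In particular, a variance below that of mutation does not guarantee robustness. For the noise strengths covered by Theorem 8, the expected runtime on LeadingOnes is governed by the tail of their distribution.

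Theorem 8 leaves open the critical case $\chi\gamma=1$. It would also be interesting to locate the corresponding tail threshold on OneMax, and to find out whether re-evaluating the parent only after unusually long stays combines the advantages of both strategies.
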